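\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Ps}{\mathscr{P}}
\newcommand{\Vs}{\mathscr{V}}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Dimension-Free Error Bounds for Filtering Linear Quantum Systems with Photon Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

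\begin{document}
\maketitle

\begin{abstract}
The quantum filter of a linear quantum system with a Gaussian initial state is a Kalman filter as long as every detector is a homodyne detector. Photon counting destroys this structure, and direct integration of the stochastic master equation then has a cost exponential in the number of modes.

In this article we bound the accuracy that is lost by keeping a Kalman filter. Let such a system be observed, without feedback, by any combination of homodyne detectors and photon counters with efficiency $\eta<1$ and nonvanishing count rates. We construct a Kalman filter whose mean square error, for every quadrature, is at most $1+6\theta/(1-\eta)$ times that of the exact quantum filter. Here $\theta$ is the largest incoherent fraction of the counted light, multiplied by one plus its largest incoherent mode occupation. The number of modes, the number of detectors and the observation time enter only through $\theta$. A variant covers ideal counters.

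We then pass to all orders. The best Volterra filter of order $D$ has relative excess error at most $(CD^3\varepsilon)^D$, where $C$ is universal and $\varepsilon$ is an explicit parameter inversely proportional to the coherent flux. Finally, we show that the first power of $\theta$ cannot be replaced by a smaller one. This holds unconditionally for Volterra filters up to an order that is a small power of $\theta$, and for all polynomial-size filters if the learning with errors problem is hard.
\end{abstract}

\section{Introduction}

Measurement-based control of a quantum system relies on estimates of its observables computed from a detector record. The estimate with the least mean square error is given by Belavkin's quantum filter \cite{Belavkin,BvHJ}, whose Schr\"odinger form is the stochastic master equation (SME). For a linear system with a Gaussian initial state under homodyne detection, it reduces to a Kalman filter \cite{DJ}. If some outputs are sent to photon counters, the conditional state is in general no longer Gaussian, and a truncated SME has a size exponential in the number of modes.

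This cost has motivated several approximations. Emzir, Woolley and Petersen \cite{EWP} proposed a quantum extended Kalman filter (quantum EKF) that treats homodyne and counting records together. They observed numerically that it follows the SME of a parametric oscillator. Their error bound is local, holds up to an exit time, and makes no comparison with the exact filter. They also noted that non-commutativity stops their expansion at first order. Tsang \cite{Tsang} proposed Volterra filters, which are polynomials in the record. The error of such a filter can be computed from correlation functions, but this does not show how far it is from the optimum. Emerson \cite{Emerson} studied exact finite-dimensional filters for one mode under homodyne detection. In the classical setting, filtering from counts goes back to Snyder \cite{Snyder}, and linearized filters have been compared with the optimum for small noise \cite{Picard} and for nearly affine models \cite{DMG}. We know of no earlier comparison for quantum photon counting that is uniform in the number of modes, which is the regime where an approximation is needed.

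The main difficulty is that the exact filter cannot be written down in a usable form. Nor can the counts of nonclassical light be treated as a Poisson process with a hidden random intensity. Our approach avoids the conditional state altogether. Every observable that commutes with the record gives, through the uncertainty relation, a vector orthogonal to all estimators. We construct enough of these vectors to locate the exact filter.

We prove three results for the quadratures of linear systems with Gaussian initial states, nonvanishing count rates and no feedback. The parameters $\theta$, $\nu$ and $\varepsilon$ below are computed from the mean and the two-point functions of the counted light (Definition \ref{def:par}).
\begin{enumerate}
\item A Kalman filter has error at most $1+6\kappa\theta$ times the optimum, where $\kappa=\min\{(1-\eta)^{-1},4(1+\nu)\}$ (Theorem \ref{thm:kalman}). No stability, detectability or smallness condition is required.
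\item For every $D$, some Volterra filter of order $D$ has error at most $1+(2^{17}D^3\varepsilon)^D$ times the optimum (Theorem \ref{thm:volterra}). For bright light, the expansion therefore continues to all orders, uniformly in the number of modes.
\item For every $\delta\in(0,1)$ there are explicit arrays of cavities, with $\theta\to\infty$, on which all Volterra filters up to an order $\theta^{c(\delta)}$ lose a factor $(1-\delta)\theta^{1-\delta}$. So do all polynomial-size filters, if learning with errors (LWE) is hard (Theorem \ref{thm:lower}).
\end{enumerate}
Thus, for fixed $\eta<1$ and under LWE, the Kalman filter attains the best worst-case exponent of $\theta$ among all efficient filters.

Several ingredients are known. The orthogonality argument is a form of Robertson's inequality \cite{Robertson}, and is related to the estimation bounds of \cite{BZ,TWC}. Our use of the lost light adapts an idea from lossy phase estimation \cite{Escher}. The polynomials in the second result are an operator version of Appell polynomials \cite{AT}. The third result uses the lossy matrix method of lattice cryptography \cite{PW,GKPV,MP}. It also uses Gaussian variables with prescribed fractional parts, as in the lattice hardness of perceptron problems \cite{VV}. Lower bounds for polynomial estimators in classical statistics appear in \cite{SW}, and for a Gaussian subset sum problem in \cite{YZ}.

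Section 2 describes the model and proves two preliminary lemmas. Section 3 contains the three results. Section 4 applies them to two optical networks, and Section 5 concludes.

\subsection{Notation}
We set $\hbar=1$. Operator adjoints are denoted by $^*$, complex conjugation by a bar, and quantum expectations by $\langle\cdot\rangle$. Inner products are linear in the second argument. A complex Hilbert space is also a real one with inner product $\Re\ip{\cdot}{\cdot}$, and $\perp$ refers to this inner product. Tensor products carry the Hilbert space norm. Logarithms are natural.

\section{Preliminary}

Consider $n$ oscillator modes with quadrature vector $\mathbf x$, where $[x_j,x_l]=i\Sigma_{jl}$. They are coupled to $M$ vacuum fields on an interval $[0,T]$. The Hamiltonian has degree at most two in $\mathbf x$, and the coupling is $\mathbb L_t=\mathbf C_t\mathbf x_t+\boldsymbol\lambda_t$. All coefficients are deterministic, bounded and piecewise continuous. The system and its output fields $\mathbf B_t$ satisfy \cite{NY}
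\begin{equation}\label{eq:qsde}
d\mathbf x_t=(\mathbf F_t\mathbf x_t+\mathbf f_t)dt+\mathbf G_td\mathbf A_t^*+\bar{\mathbf G}_td\mathbf A_t,
\qquad d\mathbf B_t=\mathbb L_tdt+d\mathbf A_t,
\end{equation}
with $\mathbf G_t=i\Sigma\mathbf C_t^\top$. Interferometers, local oscillators and losses are included in this description. Throughout the article we assume the following.

\begin{assumption}\label{asm:model}
The initial state is Gaussian. Each output channel is homodyned with a deterministic phase, counted, or unobserved, and there is no feedback. The mean count rates are bounded away from zero on $[0,T]$.
\end{assumption}

The counters have \emph{efficiency} $\eta\in(0,1]$ if each counted channel is the transmitted port of a beam splitter of transmissivity $\eta$, whose second input is an otherwise unused vacuum and whose second output is unobserved.

We write $u=(l,t)$ for a channel and a time, and $\int du$ includes the sum over channels. Let $\U$ be the set of those $u$ whose channel is counted. On $\U$ put $\beta(u)=\langle\mathbb L_{l,t}\rangle$. On a homodyne channel, let $\beta(u)$ be the unit complex number for which the record is $dy_l=\bar\beta\,dB_l+\beta\,dB_l^*$. On a counted channel, $y_l$ is the number of clicks. For bounded real $k$ we write $\Lambda(k)=\int_\U k\,dy$.

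Purify the initial state with $n$ reference modes, and let $\Psi$ be its product with the input vacuum. Then $\Psi$ is the vacuum of a Fock space $\bigoplus_{d\ge0}\Hs_d$. For
\[
f\in\mathscr K=\mathbb C^n\oplus\mathbb C^n\oplus L^2([0,T];\mathbb C^M),
\]
let $\Phi(f)$ be the field operator (annihilation plus creation, minus the mean) of the system at time $T$, the reference and the outputs. Equations \eqref{eq:qsde} are linear and can be solved for the inputs. Hence $f\mapsto\Phi(f)\Psi$ is a bounded real-linear bijection from $\mathscr K$ onto $\Hs_1$. The commutation relations give
\begin{equation}\label{eq:ccr}
\Im\ip{\Phi(f)\Psi}{\Phi(h)\Psi}=\Im\ip fh .
\end{equation}
We denote the counted component of $f$ by $f_\U$.

For $u\in\U$, let $b(u)$ be the output annihilation field minus its mean, and let $b(f)=\int_\U\bar f\,b\,du$. Since $d\mathbf A_t\Psi=0$, we have $b(u)\Psi=\omega_u$, where $\omega_u=(\mathbb L_{l,t}-\beta(u))\Psi\in\Hs_1$. Put
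\[
\mathcal N(u,u')=\langle b^*(u)b(u')\rangle,\qquad
\mathcal M(u,u')=\langle b(u)b(u')\rangle,\qquad
\mu(u)=\norm{\omega_u}^2 .
\]
The mean count rate is the sum of the coherent flux $|\beta|^2$ and the incoherent flux $\mu$.

The outputs carry finitely many photons on average. They therefore form a Fock representation in which $\Psi$ is a Gaussian vector with all photon number moments finite, and Wick's theorem applies \cite{DG}. Its use with the operators $\int k\,b^*b\,du$ is justified by finite rank approximation of multiplication by $k$, since $\mathcal N$ is trace class and $\mathcal M$ is Hilbert--Schmidt.

\begin{definition}\label{def:par}
Let $\nu\geq0$ be any number such that $\norm{b(f)\Psi}^2\le\nu\norm f^2$ for all $f\in L^2(\U)$. The least choice is the operator norm of $\mathcal N$, the largest incoherent occupation of a mode of the counted light. Put
\[
w=2(1+\nu)\mu,\qquad
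\theta=(1+\nu)\sup_\U\frac{\mu}{|\beta|^2+\mu},\qquad
\kappa=\min\Big\{\frac1{1-\eta},\,4(1+\nu)\Big\},
\]
and set $w=0$ on homodyne channels. If $\varrho$ is a number such that
\begin{equation}\label{eq:rho}
|\mathcal N(u,u')|,\ |\mathcal M(u,u')|\le\varrho\,|\beta(u)||\beta(u')|\qquad(u,u'\in\U),
\end{equation}
we put $\varepsilon=(1+\nu)^2\varrho$. In that case $\mu\le\varrho|\beta|^2$ and $\kappa\theta\le4\varepsilon$.
\end{definition}

\begin{lemma}\label{lem:gauss}
The following statements hold.
\begin{enumerate}
\item[(a)] For $f\in\mathscr K$, we have $\norm{\Phi(f_\U)\Psi}^2\le4(1+\nu)\norm{f_\U}^2$ and $\norm{f_\U}^2\le4(1+\nu)\norm{\Phi(f)\Psi}^2$.
\item[(b)] For almost every $u\in\U$, $\norm{\mathcal N(\cdot,u)}^2\le\nu\mu(u)$ and $\norm{\mathcal M(\cdot,u)}^2\le(1+\nu)\mu(u)$.
\item[(c)] For bounded real $k$ on $\U$,
\[
(\Lambda(k)-\langle\Lambda(k)\rangle)\Psi=\Phi(k\beta)\Psi+\Theta(k),\qquad
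\Theta(k)\in\Hs_2,\qquad\norm{\Theta(k)}^2\le\int wk^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\norm{b^*(f)\Psi}^2\le(1+\nu)\norm f^2$, which gives the first inequality in (a). The second follows from the first, \eqref{eq:ccr}, and $\norm{f_\U}^2=\Im\ip f{if_\U}$. For (b), integrating the two kernels against a test function gives $\ip{b(f)\Psi}{\omega_u}$ and $\ip{b^*(f)\Psi}{\omega_u}$, and the Cauchy--Schwarz inequality applies.

For (c), expand $\Lambda(k)=\int k(\beta+b)^*(\beta+b)\,du$. By Wick's theorem, the centered quadratic term maps $\Psi$ to a vector in $\Hs_2$ with squared norm
\[
\int k^2\mu\,du+\iint k(u)k(u')\big(|\mathcal N(u,u')|^2+|\mathcal M(u,u')|^2\big)\,du\,du' .
\]
Now use $k(u)k(u')\le\frac12(k(u)^2+k(u')^2)$ and (b).
\end{proof}

Fix a quadrature $X=\mathbf c^\top\mathbf x_T$ with $\mathbf c\in\mathbb R^{2n}$. An \emph{estimator} is a real square-integrable function $Y$ of the record on $[0,T]$. Its error is $\Err(Y)=\norm{(X-Y)\Psi}^2$. The vectors $Y\Psi$ form a closed real subspace $\Ps$. The estimate $\pi(X)$ of the quantum filter is characterized by the fact that $\pi(X)\Psi$ is the orthogonal projection of $X\Psi$ onto $\Ps$ \cite{BvHJ}. With $\Err_*=\Err(\pi(X))$, we thus have
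\begin{equation}\label{eq:pyth}
\Err(Y)=\Err_*+\norm{(\pi(X)-Y)\Psi}^2 .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $Z$ be a self-adjoint operator whose spectral projections commute with the record, with $\Psi$ in its domain. Then $iZ\Psi\in\Ps^\perp$. Moreover, every $\Xi\in\Ps^\perp$ satisfies
\[
\Err_*\norm\Xi^2\ge\big(\Re\ip{X\Psi}\Xi\big)^2 .
\]
\end{lemma}
\begin{proof}
For a bounded estimator $Y$, we have $\ip{Y\Psi}{Z\Psi}=\ip{Z\Psi}{Y\Psi}$, so this number is real. Bounded estimators are dense, which proves the first claim. For the second, apply the Cauchy--Schwarz inequality to $\Re\ip{X\Psi}\Xi=\Re\ip{(X-\pi(X))\Psi}\Xi$.
\end{proof}

\section{Main Statement}

\subsection{A Kalman filter for linear quantum systems with homodyne and counting measurements}

For each observed channel $l$, let $\mathbf C_l$ be the $l$th row of $\mathbf C_t$ and $\mathbf G_l$ the $l$th column of $\mathbf G_t$. Let $\mathbf H_t$ have rows $2\Re(\bar\beta_l\mathbf C_l)$, let $\mathbf S_t$ have columns $\Re(\bar\beta_l\mathbf G_l)$, and put
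\[
\mathbf Q_t=\Re(\bar{\mathbf G}_t\mathbf G_t^\top),\qquad
\mathbf R_t=\operatorname{diag}(|\beta_l|^2+w_l).
\]
By Assumption \ref{asm:model}, $\mathbf R_t$ has a bounded inverse. Our filter is
\begin{align}
d\hat{\mathbf x}_t&=(\mathbf F_t\hat{\mathbf x}_t+\mathbf f_t)dt+\mathbf K_t\big[d\mathbf y_t-\langle d\mathbf y_t\rangle-\mathbf H_t(\hat{\mathbf x}_t-\langle\mathbf x_t\rangle)dt\big],\label{eq:filter}\\
\dot{\mathbf P}_t&=\mathbf F_t\mathbf P_t+\mathbf P_t\mathbf F_t^\top+\mathbf Q_t-\mathbf K_t\mathbf R_t\mathbf K_t^\top,
\qquad\mathbf K_t=(\mathbf P_t\mathbf H_t^\top+\mathbf S_t)\mathbf R_t^{-1}.\label{eq:riccati}
\end{align}
It starts from the initial mean and symmetrized covariance. It has the form of the quantum EKF of \cite{EWP}, but it is linearized about the unconditional mean, and the measurement noise is increased by $w$. The gain is deterministic, and one step of \eqref{eq:filter} takes $O(n^2+nM)$ operations.

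The next lemma supplies the observables to be used in Lemma \ref{lem:dual}.

\begin{lemma}\label{lem:ext}
There is a linear map $f\mapsto f^\sharp$ from $L^2(\U)$ to $\mathscr K$ with the following properties.
\begin{enumerate}
\item[(a)] The difference $f^\sharp-f$ is supported on unobserved channels, and $\norm{\Phi(f^\sharp)\Psi}^2\le\kappa\norm f^2$.
\item[(b)] For every bounded real $g$ on $\U$, there is an operator $Z_g$ as in Lemma \ref{lem:dual} such that
\[
Z_g\Psi=\Phi((g\beta)^\sharp)\Psi+\Theta_g,\qquad\Theta_g\in\Hs_2,\qquad\norm{\Theta_g}^2\le\kappa\int_\U\mu g^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $\kappa=4(1+\nu)$, take $f^\sharp=f$ and $Z_g=\Lambda(g)-\langle\Lambda(g)\rangle$, and use Lemma \ref{lem:gauss}.

Otherwise $\kappa=(1-\eta)^{-1}$. Let $c(u)$ be the field incident on the beam splitter in front of a counter, and let $v(u)$ be its vacuum input. The counted and the lost fields are
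\[
b_1=\sqrt\eta\,c+\sqrt{1-\eta}\,v,\qquad b_2=\sqrt{1-\eta}\,c-\sqrt\eta\,v .
\]
Then $\sqrt\kappa\,v=b_1-\sqrt{\eta\kappa}\,b_2$. Define $f^\sharp$ by $\Phi(f^\sharp)=\sqrt\kappa\,(v(f)+v^*(f))$, which gives (a). Put
\[
Z_g=\int_\U g\,(b_1^*b_1-\eta\kappa\,b_2^*b_2)\,du .
\]
This operator commutes with the record. In terms of $c$ and $v$, the coefficient of $c^*c$ is zero and that of $v^*c$ is $\sqrt{\eta\kappa}$. Since $v(u)\Psi=0$ and $\sqrt\eta\,c(u)\Psi=\beta(u)\Psi+\omega_u$, we obtain
\[
Z_g\Psi=\sqrt\kappa\,v^*(g\beta)\Psi+\sqrt\kappa\int_\U g(u)v^*(u)\omega_u\,du .
\]
The vector $\omega_u$ contains no excitation of $v$. Hence the last term lies in $\Hs_2$ and has squared norm $\kappa\int\mu g^2$.
\end{proof}

\begin{theorem}\label{thm:kalman}
Consider the linear quantum system \eqref{eq:qsde} under Assumption \ref{asm:model}. For every quadrature $X=\mathbf c^\top\mathbf x_T$, the estimate $\hat X=\mathbf c^\top\hat{\mathbf x}_T$ satisfies
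\[
\Err_*\le\Err(\hat X)\le\mathbf c^\top\mathbf P_T\mathbf c\le(1+6\kappa\theta)\,\Err_* .
\]
\end{theorem}
\begin{proof}
Write $P=\mathbf c^\top\mathbf P_T\mathbf c$ and $X-\langle X\rangle=\Phi(f_X)$, where $f_X$ is supported on the system modes.

\emph{The error of the Kalman filter.} Consider the classical system obtained from the centered equations \eqref{eq:qsde} by replacing each $dA_l$ with $(dW_l+i\,dW_l')/2$, where the Wiener processes are independent. Let it be observed through $2\Re(\bar\beta_l\,dB_l)$ plus independent white noise of intensity $w_l$. Its covariances, apart from the added noise, equal the symmetrized quantum covariances. Its Kalman--Bucy filter \cite{LS} has the gain \eqref{eq:riccati}. Therefore $\hat X=\langle X\rangle+\int k\,(dy-\langle dy\rangle)$, where the bounded real function $k$ on the observed channels minimizes
\[
\norm{\Phi(f_X-k\beta)\Psi}^2+\int wk^2 ,
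\]
and the minimum is $P$. With $e=\Phi(f_X-k\beta)\Psi$, this means
\begin{equation}\label{eq:normal}
P=\norm e^2+\int wk^2,\qquad\Re\ip e{\Phi(k'\beta)\Psi}=\int wkk'\quad\text{for all real }k'\in L^2 .
\end{equation}
Lemma \ref{lem:gauss}(c), applied to the counted part of $k$, gives
\begin{equation}\label{eq:resid}
(X-\hat X)\Psi=e-\Theta(k).
\end{equation}
The two terms are orthogonal, so $\Err(\hat X)\le P$.

\emph{A vector orthogonal to all estimators.} Since $\Hs_1$ is a complex space, there is $z\in\mathscr K$ with $i\Phi(z)\Psi=e$. By \eqref{eq:ccr}, \eqref{eq:normal} and Lemma \ref{lem:gauss}(a),
\begin{equation}\label{eq:z}
\Im(\bar z\beta)=wk\ \text{ on the observed channels},\qquad\norm{z_\U}^2\le4(1+\nu)\norm e^2 .
\end{equation}
As $w=0$ on homodyne channels, $\Phi(z)$ commutes with the homodyne record. The operator $\Phi(z-z_\U^\sharp)$ does so too, and it has no counted component. It therefore commutes with the whole record. For bounded real $g$ on $\U$, put $h=z_\U-g\beta$ and
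\[
\Xi=i\Phi(z-z_\U^\sharp)\Psi+iZ_g\Psi=e-i\Phi(h^\sharp)\Psi+i\Theta_g .
\]
By Lemma \ref{lem:dual}, $\Xi\in\Ps^\perp$. The supports of $f_X$ and $h^\sharp$ are disjoint. Hence \eqref{eq:ccr} and \eqref{eq:normal} give
\begin{equation}\label{eq:overlap}
\Re\ip{X\Psi}\Xi=\Re\ip{e+\Phi(k\beta)\Psi}e=P .
\end{equation}

\emph{The norm of $\Xi$.} By \eqref{eq:ccr} and \eqref{eq:z},
\[
\Re\ip e{-i\Phi(h^\sharp)\Psi}=\Im\ip{-k\beta}h=\int wk^2 .
\]
Lemma \ref{lem:ext} now gives
\[
\norm\Xi^2\le P+\int wk^2+\kappa\int_\U\big(|z-g\beta|^2+\mu g^2\big).
\]
The last integrand is least at $g=\Re(\bar z\beta)/(|\beta|^2+\mu)$, where it equals
\[
\frac{\mu|z|^2+w^2k^2}{|\beta|^2+\mu}\le\frac{\theta}{1+\nu}|z|^2+2\theta\,wk^2 .
\]
By \eqref{eq:z}, the integral of the right side is at most $4\theta P$. Bounded truncations of this $g$ approach the minimum.

It remains to bound $\int wk^2$. Put $f=(k\beta)_\U$. Then
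\[
\norm f^2=\big|\Im\ip e{\Phi((if)^\sharp)\Psi}\big|\le\sqrt\kappa\,\norm e\norm f,
\]
so $\norm f^2\le\kappa\norm e^2$. On $\U$ we have $\mu\le w\le2\theta(|\beta|^2+\mu)$. Since $\kappa\ge1$, it follows that
\[
\int wk^2\le2\theta\Big(\kappa\norm e^2+\int wk^2\Big)\le2\kappa\theta P .
\]
Thus $\inf_g\norm\Xi^2\le(1+6\kappa\theta)P$. Lemma \ref{lem:dual} and \eqref{eq:overlap} give $P\le(1+6\kappa\theta)\Err_*$.
\end{proof}

\begin{remark}
By \eqref{eq:pyth}, the mean square difference between the Kalman and SME estimates, computed from the same record, is at most $6\kappa\theta\,\Err_*$. The theorem also determines the error of the SME, up to the factor $1+6\kappa\theta$, from a Riccati equation. If the counted light is stationary, $\nu$ can be taken to be the peak of the norm of its incoherent spectral density matrix. The bound is then uniform in $T$.
\end{remark}

\subsection{Error analysis of higher order filters}

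\begin{definition}
A \emph{Volterra filter of order $D$} is a mean square limit of real polynomials of degree at most $D$ in variables $\int k\,dy$, with $k$ bounded, real and deterministic. We denote the least error of such a filter by $\Err_D$.
\end{definition}

In this subsection we assume \eqref{eq:rho}, so that $|\beta|$ is bounded away from zero. We will write any vector in $\Hs_d$ as the sum of a polynomial estimator, an element of $\Ps^\perp$ and a small remainder, and then iterate on the remainder.

Let $\Ls\subset\Hs_1$ be the closed real subspace of the vectors $\Phi(k\beta)\Psi$, with $k$ real and square-integrable on the observed channels. The inner product is real on $\Ls$. Let $\mathscr E=(\Ls+i\Ls)^\perp$, which is a complex subspace of $\Hs_1$. We regard $\Vs=\Ls\oplus\mathscr E$ as a real Hilbert space with the norm
\[
\norm{\xi+\xi'}_\Vs^2=\norm\xi^2+2\norm{\xi'}^2\qquad(\xi\in\Ls,\ \xi'\in\mathscr E).
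\]
Let $\Vs_{\mathbb C}$ be its abstract complexification, and let $J:\Vs_{\mathbb C}\to\Hs_1$ be the complex-linear extension of the inclusion.

\begin{lemma}\label{lem:split}
We have $\norm J\le1$. For every symmetric tensor $\tau\in\Hs_1^{\otimes d}$ there are real symmetric tensors $\tau'\in\Ls^{\otimes d}$ and $\tau''\in\Vs^{\otimes d}$, depending real-linearly on $\tau$, such that
\[
J^{\otimes d}(\tau'+i\tau'')=\tau,\qquad\norm{\tau'+i\tau''}\le\sqrt2\,\norm\tau .
\]
\end{lemma}
\begin{proof}
Write the elements of a complexification as pairs of real and imaginary parts. Then $\mathscr E_{\mathbb C}$ is the orthogonal sum of the conjugate subspaces $\mathscr E_\pm=\{(\xi,\mp i\xi):\xi\in\mathscr E\}$. The map $J$ vanishes on $\mathscr E_-$ and is unitary from $\Ls_{\mathbb C}\oplus\mathscr E_+$ onto $\Hs_1$.

Write the preimage of $\tau$ under the $d$th tensor power of this unitary as $\tau_0+\tau_1$, with $\tau_0\in\Ls_{\mathbb C}^{\otimes d}$ and $\tau_1$ orthogonal to that space. Every component of $\bar\tau_1$ has a factor in $\mathscr E_-$. Thus $\bar\tau_1$ is annihilated by $J^{\otimes d}$ and is orthogonal to $\tau_0$ and $\tau_1$. Take $\tau'=\Re\tau_0$ and $\tau''=\Im\tau_0+2\Im\tau_1$, so that $\tau'+i\tau''=\tau_0+\tau_1-\bar\tau_1$.
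\end{proof}

We next turn these tensors into operators. Let $\xi=\Phi(f)\Psi\in\Vs$. Then $\Im\ip{\xi'}\xi=0$ for all $\xi'\in\Ls$. By \eqref{eq:ccr}, $f=k_\xi\beta$ on the observed channels, with $k_\xi$ real. The vectors with bounded $k_\xi$ are dense in $\Vs$ and in $\Ls$. For these, put
\begin{equation}\label{eq:O}
O(\xi)=\Phi(f-f_\U)+\Lambda(k_\xi)=\text{constant}+\Phi(f)+\int_\U k_\xi\,b^*b\,du .
\end{equation}
Given $\xi_1,\dots,\xi_d$ and $I\subset\{1,\dots,d\}$, let $O_I$ be the product of the $O(\xi_j)$, $j\in I$, normally ordered in the annihilation and creation operators that define $\Phi$. Define $W_I$ recursively by $O_\emptyset=W_\emptyset=1$ and
\begin{equation}\label{eq:appell}
O_I=\sum_{I'\subset I}\langle O_{I'}\rangle\,W_{I\setminus I'} .
\end{equation}
Set $\mathcal W_d(\xi_1\otimes\dots\otimes\xi_d)=W_{\{1,\dots,d\}}\Psi$, and extend $\mathcal W_d$ complex-linearly. Finally, let $\mathcal I_d:\Hs_1^{\otimes d}\to\Hs_d$ send an elementary tensor to the corresponding product of creation operators of the Fock space $\bigoplus\Hs_d$, applied to $\Psi$. This map is $\sqrt{d!}$ times symmetrization.

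\begin{lemma}\label{lem:diagram}
For $d\ge1$, $\mathcal W_d$ extends to a bounded map on $\Vs_{\mathbb C}^{\otimes d}$ with the following properties.
\begin{enumerate}
\item[(a)] If $\tau'\in\Ls^{\otimes d}$, then $\mathcal W_d\tau'=Y\Psi$ for a Volterra filter $Y$ of order $d$. If $\tau''\in\Vs^{\otimes d}$, then $i\mathcal W_d\tau''\in\Ps^\perp$.
\item[(b)] We have $\mathcal W_d=\mathcal I_dJ^{\otimes d}+\sum_{p=1}^d\sum_{d'=1}^{d+p}\mathcal W_{d,p,d'}$, where $\mathcal W_{d,p,d'}$ has range in $\Hs_{d'}$ and
\[
\sum_{d'}\norm{\mathcal W_{d,p,d'}}\le\sqrt{d!}\,\big(45\,d^{3/2}\sqrt\varepsilon\big)^p .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (b) first, which also gives the extension.

\emph{Diagrams.} Expand $O_I$ using the right side of \eqref{eq:O}. Each factor becomes a constant, a vertex with one leg $\Phi(f)$, or a vertex with two legs $b^*(u),b(u)$. By Wick's theorem, $O_I\Psi$ is a sum over partial pairings of the legs. A pair contributes its normally ordered expectation, and a free leg $E$ creates the vector $E\Psi$.

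Call a diagram \emph{open} if each of its connected components has a free leg. The diagrams on $I'$ with no free leg sum to $\langle O_{I'}\rangle$. By induction from \eqref{eq:appell}, $W_I\Psi$ is therefore the sum of the open diagrams. Their components are paths with one or two free legs. In particular they contain no cycles, whose values could grow with the number of modes.

\emph{The norm of a path.} We claim that a path with $p$ two-leg vertices has norm at most $(3\sqrt\varepsilon)^p$, as a map from a tensor power of $\Vs_{\mathbb C}$ to $\Hs_1$ or $\Hs_1^{\otimes2}$. For $p=0$, the map is $J$.

Let $p\ge1$ and write $\gamma=1+\nu$. At each two-leg vertex, first apply $\xi\mapsto\varphi=k_\xi|\beta|\in L^2(\U)$. This has norm at most $2\sqrt\gamma$ by Lemma \ref{lem:gauss}(a). The rest of the path is composed of the following maps, in which $\mathcal C$ is $\mathcal N$, $\mathcal M$ or a conjugate of one of them:
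\[
\begin{array}{lll}
\text{start:}&\xi\otimes\varphi\mapsto\ip\xi{\omega_u}\varphi(u)/|\beta(u)|,&\text{norm}\le\sqrt{2\varrho},\\[3pt]
\text{link:}&h\otimes\varphi\mapsto\big(\int h(u')\mathcal C(u',u)du'\big)\varphi(u)/|\beta(u)|,&\text{norm}\le\sqrt{\gamma\varrho},\\[3pt]
\text{pair:}&\varphi\otimes\varphi'\mapsto\varphi(u)\mathcal C(u,u')\varphi'(u')/|\beta(u)\beta(u')|,\quad&\text{norm}\le\varrho,\\[3pt]
\text{end:}&h\mapsto\int h\,b^*\Psi\,du\ \text{ or }\ \int h\,b\Psi\,du,&\text{norm}\le\sqrt\gamma.
\end{array}
\]
In the first line, $\ip\xi{\omega_u}$ may be replaced by its conjugate. Either functional is extended complex-linearly from $\Vs$, which accounts for the factor $\sqrt2$. The first two bounds hold on the full tensor product: fix $u$, apply the Cauchy--Schwarz inequality in the first factor, and use $\mu\le\varrho|\beta|^2$ and Lemma \ref{lem:gauss}(b). The third is \eqref{eq:rho}, and the fourth follows from the definition of $\nu$.

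A path with one free leg consists of a start, $p-1$ links and an end. A path with two free legs and $p\ge2$ consists of a pair, $p-2$ links acting on the second variable, and two ends. A single vertex with two free legs maps $\varphi$ to $\varphi(u)\omega_u/|\beta(u)|\in L^2(\U)\otimes\Hs_1$, with norm at most $\sqrt\varrho$, and then applies one end. In each case, the total norm is at most
\[
\sqrt2\,(\gamma\varrho)^{p/2}(2\sqrt\gamma)^p\le(3\sqrt\varepsilon)^p .
\]
A diagram is a tensor product of its paths, so the same bound holds for an open diagram with $p$ two-leg vertices.

\emph{Counting.} Let an open diagram have $p$ two-leg vertices and $c$ pairings. Then $c\le p$, and the number of free legs is $d'=d+p-2c\ge1$. Every pairing uses a leg of a two-leg vertex. Hence there are at most $d^p\binom{2p}c(2d)^c$ such diagrams. The inequalities $(d+j)!\le(2d)^jd!$ and $d!\ge(d/\mathrm e)^j(d-j)!$, valid for $0\le j\le d$, give
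\[
\norm{\mathcal I_{d'}}\le\sqrt{d'!}\le\sqrt{d!}\;\mathrm e^{p/2}d^{p/2-c}.
\]
Since $\sum_c\binom{2p}c2^c\le9^p$ and $27\sqrt{\mathrm e}<45$, this proves (b).

For (a), by continuity and polarization it suffices to take $\xi_1=\dots=\xi_d=\xi$ with $k_\xi$ bounded. A normally ordered power of $\Phi(f-f_\U)$ is a Hermite polynomial in that operator. The $j$th normally ordered power of $\Lambda(k_\xi)$ is the sum of $k_\xi(u_1)\cdots k_\xi(u_j)$ over distinct clicks. This is a polynomial of degree $j$ in $\Lambda(k_\xi),\dots,\Lambda(k_\xi^j)$. Hence $W_{\{1,\dots,d\}}$ is a real polynomial of degree at most $d$ in commuting self-adjoint operators that commute with the record, and Lemma \ref{lem:dual} applies. If $\xi\in\Ls$, then $\Phi(f-f_\U)$ is a centered integral of the homodyne record, and the polynomial is a Volterra filter.
\end{proof}

\begin{theorem}\label{thm:volterra}
Consider the linear quantum system \eqref{eq:qsde} under Assumption \ref{asm:model}, and suppose that \eqref{eq:rho} holds. For every quadrature $X$ and every $D\ge1$,
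\[
\Err_D\le\big[1+(2^{17}D^3\varepsilon)^D\big]\,\Err_* .
\]
\end{theorem}
\begin{proof}
Put $\alpha=64D^{3/2}\sqrt\varepsilon$. Theorem \ref{thm:kalman} gives $\Err_D\le(1+24\varepsilon)\Err_*$, which proves the claim if $D=1$ or $\alpha>\frac12$. Assume that $D\ge2$ and $\alpha\le\frac12$.

For $\zeta=\mathcal I_d\tau\in\Hs_d$ with $\tau$ symmetric, put $\mathcal T\zeta=\mathcal W_d(\tau'+i\tau'')$, where $\tau',\tau''$ are given by Lemma \ref{lem:split}. Extend $\mathcal T$ additively to $\Hs_1\oplus\dots\oplus\Hs_D$. By Lemma \ref{lem:diagram}(a), the projection of $\mathcal T\zeta$ onto $\Ps$ is a Volterra filter of order $D$ applied to $\Psi$.

Let $\norm\cdot_1$ be the sum of the norms of the components in the spaces $\Hs_d$. Since $45\sqrt2<64$, Lemmas \ref{lem:split} and \ref{lem:diagram}(b) give
\[
\mathcal T\zeta=\zeta+\sum_{p\ge1}\mathcal R_p\zeta,\qquad\norm{\mathcal R_p\zeta}_1\le\alpha^p\norm\zeta_1,
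\]
where $\mathcal R_p$ raises the degree by at most $p$ and has no component in $\Hs_0$.

Let $e$ and $\Theta(k)$ be as in \eqref{eq:resid}. By Lemma \ref{lem:gauss},
\[
\norm{\Theta(k)}^2\le2(1+\nu)\varrho\,\norm{(k\beta)_\U}^2\le8\varepsilon\norm e^2\le\alpha^2\norm e^2 .
\]
Define
\[
\zeta_0=e,\qquad\zeta_1=-\Theta(k)-\mathcal R_1\zeta_0,\qquad
\zeta_s=-\sum_{p=1}^s\mathcal R_p\zeta_{s-p}\quad(2\le s<D).
\]
By induction, $\zeta_s$ has degree at most $s+1$ and $\norm{\zeta_s}_1\le(2\alpha)^s\norm e$. Collecting terms, we find
\[
\sum_{s<D}\mathcal T\zeta_s=(X-\hat X)\Psi+\sum_{s<D\le s+p}\mathcal R_p\zeta_s .
\]
The last sum has norm at most $\sum_{s<D}2\alpha^{D-s}(2\alpha)^s\norm e\le2(2\alpha)^D\norm e$. Projecting onto $\Ps$ gives a Volterra filter $Y$ of order $D$ with
\[
\norm{(\pi(X)-\hat X-Y)\Psi}^2\le4\,(2^{14}D^3\varepsilon)^D\norm e^2 .
\]
By Theorem \ref{thm:kalman}, $\norm e^2\le(1+24\varepsilon)\Err_*\le2\Err_*$. The result follows from \eqref{eq:pyth}.
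\end{proof}

\begin{remark}
For small $\varepsilon>0$, the choice $D=\lfloor(2^{18}\varepsilon)^{-1/3}\rfloor$ gives a relative excess error of at most $\exp(-c\,\varepsilon^{-1/3})$, with a universal $c>0$. On a time grid, the best polynomial filter of a given order solves a linear least squares problem \cite{Tsang}. We do not estimate how fine the grid must be.
\end{remark}

\subsection{Computational complexity of improving on the Kalman filter}\label{sec:lower}

We now construct systems on which the exact filter gains almost the full factor $\theta$, while simple filters gain almost nothing. A \emph{digital filter} is a randomized circuit that reads the click times and samples of the homodyne record, truncated to finitely many binary digits, and outputs an estimate. It may be designed offline for the given system at any cost. Only our statement about digital filters uses the following standard assumption.

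\begin{assumption}[LWE \cite{Regev}]\label{asm:lwe}
Let the integer $N$ and the prime $q\ge r$ be polynomially bounded in $r$. Let $C\in\mathbb Z_q^{r\times N}$ and $\mathsf b\in\mathbb Z_q^{1\times r}$ be uniform. Let $\mathsf e\in\mathbb Z^{1\times N}$ have independent entries obtained by rounding centered Gaussians of variance $r$. Then no polynomial-size circuit family distinguishes $(C,\mathsf bC+\mathsf e\bmod q)$ from a uniform pair with inverse-polynomial advantage for infinitely many $r$.
\end{assumption}

If the assumption is made for quantum circuits, the digital filters below may be quantum circuits as well.

The \emph{cavity array} has modes $a_{ij}$, with $i\le m$ and $j\le N$. Its initial state is the Gaussian mixture of coherent states with amplitudes $\sigma g_{ij}$, where the $g_{ij}$ are independent real standard Gaussians. We write $g_j\in\mathbb R^m$ for the columns of $g$. Let $\mathcal F$ consist of the $m^2$ unit vectors $\mathbf e_i$ and $(\mathbf e_i\pm\mathbf e_{i'})/\sqrt2$, $i<i'$, in $\mathbb R^m$. They satisfy $\sum_{f\in\mathcal F}ff^\top=m\mathbf I$. Each cavity decays freely through two mirrors, each of unit rate.
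\begin{itemize}
\item The first mirrors of column $j$ feed channels with couplings $m^{-1/2}\sum_if_ia_{ij}$, $f\in\mathcal F$. A local oscillator of purely imaginary amplitude, with modulus $\ell\ge0$, is added to each channel. The result is counted with efficiency $\eta$.
\item The second mirrors of row $i$ feed an interferometer. The real quadrature of the output with coupling $N^{-1/2}\sum_ja_{ij}$ is homodyned. The other outputs are unobserved.
\end{itemize}
Given $g$, the cavities and the fields remain in a product of coherent states. The counts are then independent Poisson processes. Their intensities and the homodyne records are
\begin{equation}\label{eq:record}
\eta\Big(\ell^2+\frac{\sigma^2\mathrm e^{-2t}}m(f^\top g_j)^2\Big),\qquad
dy_i=\frac{2\sigma\mathrm e^{-t}}{\sqrt N}\sum_jg_{ij}\,dt+dW_i .
\end{equation}
Thus the counters measure each column up to its sign, and the homodyne detectors measure the sum of the columns.

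Take $T=1$ and $X=(a_{11}+a_{11}^*)/\sqrt2$. For an estimator $Y=\sqrt2\,\mathrm e^{-1}\sigma\hat g$,
\begin{equation}\label{eq:class}
\Err(Y)=\tfrac12+2\mathrm e^{-2}\sigma^2\,\E(g_{11}-\hat g)^2,\qquad\Var X=\tfrac12+2\mathrm e^{-2}\sigma^2 .
\end{equation}
Let $c_0=\int_0^1\mathrm e^{-2t}dt<\frac12$. A sufficient statistic of the homodyne record is
\begin{equation}\label{eq:suff}
\mathsf y=c_0^{-1/2}\int_0^1\mathrm e^{-t}dy=\rho\sum_jg_j+\mathsf w,\qquad\rho=2\sigma\sqrt{c_0/N},
\end{equation}
where $\mathsf w$ is a standard Gaussian vector. The Gram matrix of $\mathcal F$ has norm $m$, so we take $\nu=\eta c_0\sigma^2$, its least value. For $\sigma\ge1$,
\begin{equation}\label{eq:theta}
\theta=\frac{(1+\eta c_0\sigma^2)\sigma^2}{m\ell^2+\sigma^2}\le\frac{2\sigma^4}{m\ell^2+\sigma^2}\le2\sigma^2 .
\end{equation}

Fix $\delta\in(0,1)$. Let $\chi$ be truncation to $[-R,R]$, with $R$ so large that $\E\chi(G)^2>1-\delta/4$ for a standard Gaussian $G$. Put
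\begin{equation}\label{eq:choice}
c_1=\frac\delta{32R^2},\qquad m=\Big\lceil\frac{c_1N}{\log N}\Big\rceil,\qquad\sigma=N^K ,
\end{equation}
where the integer $K\ge1$ will be chosen later. In both lemmas below, $N$ is sufficiently large in terms of $\delta$, $\eta$ and $K$.

\begin{lemma}\label{lem:exact}
For the cavity array, $\Err_*/\Var X=O(N^{7+8/c_1}/\theta)$, with a constant depending only on $\eta$.
\end{lemma}
\begin{proof}
Let $\Gamma(g)=(g_1g_1^\top,\dots,g_Ng_N^\top,\sum_jg_j)$, with the Euclidean norm on all entries. An affine function of the total count of one counter is an unbiased estimate of $(f^\top g_j)^2$, with mean square error
\[
\frac{m(m\ell^2+c_0\sigma^2)}{\eta c_0^2\sigma^4}=O(m/\theta).
\]
Each entry of $g_jg_j^\top$ is one of these squares or half the difference of two. With \eqref{eq:suff}, we obtain an estimate of $\Gamma(g)$ whose mean square error is $O(N^4/\theta)$. Let $g'$ be an independent copy of $g$ conditionally on the record. Then $\Delta=\norm{\Gamma(g)-\Gamma(g')}$ satisfies $\E\Delta^2=O(N^4/\theta)$.

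Put $\tau=4^{-N/m}\ge N^{-2/c_1}$. Consider the event that $\norm g\le2N$ and that $\norm{\sum_{j\in I}g_j}\ge\tau$ for every nonempty $I$. Each set $I$ fails with probability at most $\tau^m=4^{-N}$. With Gaussian concentration for $\norm g$, the event has probability at least $1-2^{1-N}$.

On this event, write $g_j'=\pm g_j+h_j$, with the sign that minimizes $\norm{h_j}$. We have
\[
\norm{g_j-g_j'}\,\norm{g_j+g_j'}\le\sqrt2\,\norm{g_jg_j^\top-g_j'g_j'^\top},
\]
and the larger factor on the left is at least $\norm{g_j}\ge\tau$. Hence $\norm h\le\sqrt2\Delta/\tau$. If the set $I$ of negative signs is nonempty, then $2\sum_{j\in I}g_j=\sum_j(g_j-g_j')+\sum_jh_j$ gives $2\tau\le3\sqrt N\Delta/\tau$, while $\norm{g-g'}\le4N+\norm h$. If $I$ is empty, then $\norm{g-g'}=\norm h$. In both cases,
\[
\norm{g-g'}\le8N^{3/2}\Delta/\tau^2 .
\]
By the Cauchy--Schwarz inequality, the complement of the event contributes $O(N^22^{-N/2})$ to $\E\norm{g-g'}^2$. Therefore $\E\norm{g-g'}^2=O(N^{7+8/c_1}/\theta)$. This is twice the least mean square error for $g$, so \eqref{eq:class} and \eqref{eq:theta} give the claim.
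\end{proof}

We next replace the law of $g$ by one under which the signs cannot be recovered. Choose a prime $q\in[\sigma,2\sigma]$, and put $r=\lfloor c_1N/\log q\rfloor$. Let $F$ be the distribution function of the fractional part $\{NG\}$. By Poisson summation,
\[
F'(x)=1+2\sum_{j\ge1}\mathrm e^{-2\pi^2N^2j^2}\cos(2\pi jx),
\]
so $|F^{-1}(x)-x|\le1/q$ for large $N$.

From a matrix $U\in\{0,\dots,q-1\}^{m\times N}$, we \emph{generate} $g$ and a record in three steps.
\begin{enumerate}
\item Independently for each entry, draw $V_{ij}$ uniformly from $[0,1)$. Draw $A_{ij}$ from the law of $G$ conditioned on $\{NG\}=F^{-1}((U_{ij}+V_{ij})/q)$.
\item Draw independent uniform signs $s_j$, and put $g_{ij}=s_jA_{ij}$.
\item Draw the record according to \eqref{eq:record}.
\end{enumerate}
Columns of $U$ that are jointly uniform produce columns of $g$ that are exactly independent standard Gaussian vectors.

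\begin{lemma}\label{lem:lossy}
Let $B\in\mathbb Z_q^{m\times r}$, $C\in\mathbb Z_q^{r\times N}$ and $E\in\mathbb Z^{m\times N}$ be random, with $\E E_{ij}^2\le N$. Suppose their joint law is invariant under simultaneous permutations of the columns of $C$ and $E$. Generate $g$ and a record from $U=BC+E\bmod q$. Then every, possibly randomized, function $\hat g$ of the record satisfies
\[
\E\big(\chi(g_{11})-\chi(\hat g)\big)^2\ge1-\delta/2 .
\]
\end{lemma}
\begin{proof}
Conditional expectations given $\{NG\}$ are ratios of Riemann sums of mesh $1/N$. They converge uniformly in the value of $\{NG\}$. Hence $\E A_{ij}^2\le2$ and $\E\chi(A_{11})^2\ge1-\delta/4$ for large $N$.

We give the estimator the side information $\mathcal S=(A,B,C,E)$, which is independent of $s$. The counts depend on $g$ only through $A$. Given $\mathcal S$, the only part of the record that is informative about $s$ is thus $\mathsf y=\rho As+\mathsf w$.

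By construction, $NA=BC/q+\Omega$ modulo integers, where $\Omega$ is a function of $\mathcal S$ and $|\Omega_{ij}|\le(|E_{ij}|+2)/q$. In particular, $\E\Omega_{ij}^2\le4N/q^2$. Therefore
\[
NAs=\{BCs/q\}+\mathsf z+\Omega s,\qquad\mathsf z\in\mathbb Z^m,\qquad\E\mathsf z_i^2\le3(2N^3+1+4).
\]
An integer random variable with second moment at most $v$ has entropy at most $\frac12\log(2\pi\mathrm e(v+\frac1{12}))$ \cite{CT}. Hence the pair $(Cs\bmod q,\mathsf z)$ has entropy at most $r\log q+2m\log N$.

Given $\mathcal S$ and this pair, $\mathsf y$ is a known vector plus $(\rho/N)\Omega s+\mathsf w$. The further information it carries about $s$ is at most $\frac12(\rho/N)^2\E\norm{\Omega s}^2\le4m/N$. The conditional mutual information thus satisfies
\[
I(s;\mathsf y\mid\mathcal S)\le r\log q+2m\log N+4m/N\le4c_1N .
\]
The signs are independent and the columns are exchangeable, so $I(s_1;\mathsf y\mid\mathcal S)\le4c_1$. By Pinsker's inequality, $\bar s=\E[s_1\mid\mathsf y,\mathcal S]$ satisfies $\E\bar s^2\le8c_1$. Since $\chi(g_{11})=s_1\chi(A_{11})$, the error is at least
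\[
\E\big[\chi(A_{11})^2(1-\bar s^2)\big]\ge1-\delta/4-8c_1R^2=1-\delta/2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,1]$, $\delta\in(0,1)$ and $a\in[1,2)$. There are $K$ and $c_2>0$ such that, for all large $N$, the cavity array with parameters \eqref{eq:choice} and any $0\le\ell\le\sigma^a$ satisfies $N\le\theta\le2N^{2K}$ and the following.
\begin{enumerate}
\item[(a)] The exact quantum filter has error $\Err_*\le\theta^{\delta-1}\Var X$.
\item[(b)] Every Volterra filter of order at most $c_2N/\log N$ has error at least $(1-\delta)\Var X$.
\item[(c)] Under Assumption \ref{asm:lwe}, every family of digital filters of size polynomial in $N$ has error at least $(1-\delta)\Var X$ for all large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:theta}, $\theta\ge\eta c_0N^{K(4-2a)-1}$. Choose $K$ so that $\theta^\delta\ge N^{8+8/c_1}$ for large $N$. Then (a) follows from Lemma \ref{lem:exact}.

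For (b), let $B$ be uniform and $E=0$. Let the columns of $C$ be $(1,x_j,\dots,x_j^{r-1})^\top$, where $x_1,\dots,x_N$ are drawn from $\mathbb Z_q$ uniformly without replacement, independently of $B$. Any $r$ columns of $C$ are linearly independent, so any $r$ columns of $U=BC$ are jointly uniform. Every polynomial of degree at most $r$ in the generated $g$ therefore has the same expectation as under the true Gaussian law.

Let $\hat g$ be a polynomial of degree at most $D$ in variables $\int k\,dy$, where $1\le D\le r/4$. By \eqref{eq:record}, all joint cumulants of these variables given $g$ are polynomials of degree at most two in $g$. Thus $\E[(g_{11}-\hat g)^2\mid g]$ is a polynomial of degree at most $4D$, and $\E(g_{11}-\hat g)^2$ is the same under both laws. As $\chi$ is a contraction, Lemma \ref{lem:lossy} shows that it is at least $1-\delta/2$. This bound passes to mean square limits under the true law, and \eqref{eq:class} gives (b) with $c_2=c_1/(8K)$.

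For (c), suppose that polynomial-size digital filters have error below $(1-\delta)\Var X$ for infinitely many $N$. By \eqref{eq:class}, they achieve $\E(g_{11}-\hat g)^2\le1-\delta$. Given a matrix $U$, generate $g$ and a record, run the filter, and accept with probability
\[
(\chi(g_{11})-\chi(\hat g))^2/(4R^2).
\]
All intensities are polynomially bounded, except with negligible probability. Standard sampling of Gaussian, discrete Gaussian and Poisson variables therefore implements this test by a polynomial-size circuit, with negligible error.

If $U$ is uniform, the acceptance probability is at most $(1-\delta)/(4R^2)$. If the rows of $U$ are independent LWE rows with a common matrix $C$, then Lemma \ref{lem:lossy} applies, and the acceptance probability is at least $(1-\delta/2)/(4R^2)$. Replacing the rows one at a time gives a distinguisher for a single row with advantage at least $\delta/(16R^2m)$. Since $N$ and $q$ are polynomially bounded in $r$, this contradicts Assumption \ref{asm:lwe}.
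\end{proof}

\section{Application Examples}

\subsection{Parametric oscillators under simultaneous homodyne detection and photon counting}

The second example of \cite{EWP} splits the output of a parametric oscillator between a homodyne detector and a counter. We consider $n$ such oscillators in their stationary state, each with drift $\frac\gamma2(pa^*-a)$, where $0<p<1$. Their outputs are mixed by an arbitrary lossless, frequency-independent interferometer. Each resulting beam is split between the two kinds of detector. A fraction $\tau$ of it is counted, including the efficiency, and a local oscillator supplies a detected coherent flux $|\beta|^2$ at each counter.

For one oscillator, \eqref{eq:qsde} gives the kernels
\[
\frac{\tau\gamma p}4\bigg[\frac{\mathrm e^{-\gamma(1-p)|t-t'|/2}}{1-p}\mp\frac{\mathrm e^{-\gamma(1+p)|t-t'|/2}}{1+p}\bigg],
\]
with the upper sign for $\mathcal N$ and the lower sign for $\mathcal M$. The interferometer leaves $\mathcal N$ unchanged and multiplies $\mathcal M$ by a unitary matrix. Hence, for all $n$ and $T$, we may take
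\[
\mu=\frac{\tau\gamma p^2}{2(1-p^2)},\qquad
\nu=\frac{4\tau p^2}{(1-p^2)^2},\qquad
\varrho=\frac{\tau\gamma p}{2(1-p^2)|\beta|^2}.
\]
Let $p=\frac12$, with balanced beam splitters and $\eta=0.8$. Then $\tau=0.4$, $\mu=\gamma/15$, $\nu=32/45$ and $\kappa=5$. Theorem \ref{thm:kalman} gives
\[
\Err(\hat X)\le\big(1+3.5\,\gamma/|\beta|^2\big)\Err_* .
\]
With one hundred detected local oscillator photons per counter per cavity lifetime, the error of the Kalman filter is within $3.5$ percent of that of the SME. This holds for any number of oscillators and at all times. By Theorem \ref{thm:volterra}, order $D$ reduces the relative excess to $O((\gamma/|\beta|^2)^D)$, with the same uniformity.

\subsection{A threshold in the local oscillator power}

Consider the cavity array of Section \ref{sec:lower}, with fixed $\eta<1$ and $\ell=\sigma^a$. If $a>2$, then $\theta\le2\sigma^{4-2a}\to0$, and the Kalman filter is asymptotically optimal by Theorem \ref{thm:kalman}. If $a<2$ and $K$ is large, Theorem \ref{thm:lower} shows that the exact filter removes all but a vanishing fraction of the prior variance. Under Assumption \ref{asm:lwe}, no polynomial-size filter then removes more than a fraction $\delta$ of it. In terms of exponents, the change occurs when the number of local oscillator photons per counter equals the square of the incoherent occupation $\nu$.

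\section{Conclusion}

For linear quantum systems with Gaussian initial states and no feedback, we have compared approximate photon counting filters with the exact quantum filter, with constants independent of the size of the system. A Kalman filter loses at most a factor $1+6\kappa\theta$. For bright light, Volterra filters are accurate to every order in the inverse coherent flux. For fixed efficiency below one, the exponent of $\theta$ is optimal among Volterra filters of order up to a small power of $\theta$, and among all polynomial-size filters under LWE.

Three questions remain open. For ideal counters, our upper bound contains an additional factor $1+\nu$ that the lower bound does not match. The lower bound concerns a fixed finite time, and we do not know whether it persists in a steady state. Finally, our proofs use the Gaussian character of the unconditional state, so they do not cover Kerr Hamiltonians or measurement feedback.

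\end{document}
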